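# A Kesten–Stigum Threshold for Poset Sequential Monte Carlo at Fixed Sequence Length

Claude

*Autonomous unpublished manuscript*

*Abstract.*—PosetSMC builds phylogenies by merging forests, and it is consistent as the number $K$ of particles grows. We ask how $K$ must grow with the number $n$ of taxa. We study the natural forest extension, any proposal with bounded weights, and data drawn from the model, holding fixed the number of sites and a reversible substitution process. Under the Yule prior, the answer changes at the Kesten–Stigum bound. Let $\beta$ be the spectral gap of the substitution process divided by the speciation rate. If $\beta>1/2$, any $K\gg n$ gives accurate posterior probabilities and marginal likelihoods. If $\beta<1/2$, then $\log K\gg n^{1-2\beta}$ suffices, whereas the output is asymptotically singular to the posterior whenever $K$ is at least linear in $n$ and $\log K\ll n^{1-2\beta}$. The coalescent prior behaves like $\beta=0$ at every substitution rate, even for one site. The cause is the stationary law that the extension places at the root of each tree. We replace it by an explicit function of the leaf frequencies. With the prior as proposal, $K\gg n$ then suffices under both priors, except possibly at finitely many critical rate ratios in the Yule case. For this proposal, $K\ll n$ does not suffice for the marginal likelihood. [Bayesian inference; Kesten–Stigum bound; sequential Monte Carlo; Yule process.]

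---

The PosetSMC framework of Bouchard-Côté et al. (2012), which generalizes the coalescent sampler of Teh et al. (2008), approximates a phylogenetic posterior with a population of forests. To prune this population, it must score forests as well as trees. The usual score, the *natural forest extension*, treats the trees of a forest as unrelated. This choice has carried over to later algorithms (Wang et al. 2015; Moretti et al. 2021).

Consistency as the number of particles grows holds for essentially any extension, so it cannot tell us whether this one is a good choice. In this paper, we ask how many particles the natural forest extension needs as taxa are added to an alignment of fixed length.

The answer is a phase transition. Under a Yule prior, the requirement is linear in the number of taxa when substitution is fast, and a stretched exponential when it is slow. The boundary is the threshold of Kesten and Stigum (1966), known in phylogenetics from ancestral state reconstruction (Mossel and Steel 2014). Its role is reversed here: the algorithm is inefficient in the phase where the leaf frequencies remember the root. The proof also shows how to change the extension so that the inefficient phase disappears.

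We know of no earlier result that determines this growth for a forest-based sampler. Dinh et al. (2018) bound the effective sample size of a different algorithm, which inserts taxa into complete trees. The closest work is that of Favero and Koskela (2024), who study coalescent importance samplers with finitely many alleles and a large sample. They obtain limits for the weights while many lineages remain, and they find in simulations that resampling can be harmful. Our results concern complete runs of the interacting particle system.

For general sequential Monte Carlo (SMC), Golowich et al. (2026) bound the sampling error in terms of divergences between the intermediate distributions and the marginals of the target. Their bounds of this type ask for order $n^2$ particles over $n$ steps when the divergences are bounded. Like them, and like Chatterjee and Diaconis (2018), we truncate a likelihood ratio to obtain upper bounds. The work here lies in controlling that ratio for forests and in proving a matching lower bound.

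The Background and Notation section defines the model. The following section describes the algorithm and states the phase transition. The Examples section covers particular proposals and substitution models and gives the corrected extension. Limitations are collected in the Discussion, and the proofs are in three appendices.

## Background and Notation

Let $\Omega$ be a finite set of $d\ge2$ states. A state is a whole sequence, so $\Omega=\{A,C,G,T\}^J$ for $J$ nucleotide sites. States evolve under an irreducible reversible rate matrix $Q$, with transition matrices $P_t=e^{tQ}$ and stationary law $p$. We write $p_*=\min_xp(x)$. The nonzero eigenvalues of $-Q$ are $\theta_1\le\dots\le\theta_{d-1}$, with eigenfunctions $\varphi_a$ orthonormal in $L^2(p)$. Throughout, $\Omega$ and $Q$ are fixed and $n\to\infty$.

The prior generates an ultrametric tree $T$ from its $n$ labeled leaves. While $k$ lineages remain, it waits an exponential time of rate $\lambda_k$ and then merges a uniformly chosen pair. We treat two priors, and associate exponents $\beta_a$ with each:

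- the *Yule* prior, with $\lambda_k=k$ and $\beta_a=\theta_a$ (time is scaled so that the speciation rate is one);
- the *coalescent* prior, with $\lambda_k=\binom k2$ and $\beta_a=0$.

We put $\beta=\beta_1$. In both cases $\lambda_k\ge k/2$ for $k\ge2$.

The root state has law $p$, and the data $Y\in\Omega^n$ are the leaf states. Given $Y=y$, we write $\pi$ for the normalized posterior and $Z=\mathbb P(Y=y)$ for the marginal likelihood. The empirical law of the leaf states is $\hat p$, and Pearson's statistic is
$$X^2=n\sum_x\frac{(\hat p(x)-p(x))^2}{p(x)}.$$

Let $T_r$ be the forest formed by the first $r$ merges, for $0\le r\le R=n-1$. It has *rank* $r$ and $k=n-r$ trees; when $r$ and $k$ appear together, they are always related in this way. Its *height* $h$ is the height of its last merge. A forest determines all its predecessors. We denote the transition kernel of $(T_r)$ by $\nu$.

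Let $\zeta_k\in\Omega^k$ be the states of the $k$ lineages at the height of $T_r$, and let $N_k$ be the vector of state counts of $\zeta_k$. The part of $T$ above $T_r$ is an independent prior tree on $k$ leaves. Hence $\zeta_k$ is exchangeable and independent of $T_r$. We abbreviate $\mathbb P(Y=y\mid T_r=s,\zeta_k=z)$ to $\mathbb P(y\mid s,z)$.

## The Number of Particles in Poset SMC

### Overview

We first give the intuition. Early merges mostly join identical leaves. The posterior chooses their common state $x$ with probability close to $\hat p(x)$. The natural forest extension gives each such pair a weight near $1/p(x)$, so it chooses $x$ with probability proportional to $\hat p(x)^2/p(x)$. A small excess of a state among the leaves is therefore doubled among the early merges.

Each merge contributes a discrepancy of order $X^2/n$, and there are order $n$ early merges. This suggests that $\log K$ must be of order $X^2$. On a Yule tree, $X^2$ stays bounded in probability if $\beta>1/2$ and grows like $n^{1-2\beta}$ if $\beta<1/2$.

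### Algorithm Description

We specify an extension by positive *root laws* $\psi_1,\dots,\psi_n$ on $\Omega$, which may depend on the data, with $\psi_1=p$. For a forest $s$ of rank $r$, let
$$L(s)=\sum_{z\in\Omega^k}\psi_k^{\otimes k}(z)\,\mathbb P(y\mid s,z),\qquad \gamma_r(ds)=\mathbb P(T_r\in ds)\,L(s).\tag{1}$$
Let $Z_r$ be the total mass of $\gamma_r$, so that $\gamma_R=Z\pi$.

The *natural forest extension* takes $\psi_k=p$ for all $k$. Then $L(s)$ is the product of the likelihoods of the trees in $s$. This is the form used in Appendix 2 of Bouchard-Côté et al. (2012), in which the prior factor is the prior of the merges made so far.

Let $q(s,\cdot)$ be a proposal with the same null sets as $\nu(s,\cdot)$. All $K$ particles start at the forest of singletons. At step $r$, the algorithm resamples $K$ particles independently from the current weighted population, extends each resampled particle $s$ to some $s'\sim q(s,\cdot)$, and assigns it the weight
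$$w(s')=\frac{L(s')}{L(s)}\,\frac{d\nu(s,\cdot)}{dq(s,\cdot)}(s').$$
Let $\hat\pi_r$ be the normalized weighted population, and let $\hat Z_r$ be $Z_0$ times the product of the average weights up to step $r$. The outputs are $\hat\pi=\hat\pi_R$ and $\hat Z=\hat Z_R$.

The kernel $\Gamma(s,ds')=\nu(s,ds')L(s')/L(s)$ does not depend on the proposal. With the data fixed,
$$\mathbb E[\hat Z_r\hat\pi_r(f)\mid\text{steps before }r]=\hat Z_{r-1}\hat\pi_{r-1}(\Gamma f),\qquad \mathbb E[\hat Z_r\hat\pi_r(f)]=\gamma_r(f).\tag{2}$$

### Theoretical Guarantees

Let $K=K_n$ be a deterministic sequence, and define
$$\mathrm{Err}(y)=\mathbb E\big[\,|\hat Z/Z-1|\;\big|\;y\big]+\sup_{0\le f\le1}\mathbb E\big[\,|\hat\pi(f)-\pi(f)|\;\big|\;y\big].$$
The algorithm is *accurate* if $\mathrm{Err}(Y)\to0$ in probability. It *collapses* if, in probability, $\hat Z/Z\to0$ and the total variation distance between $\mathbb E[\hat\pi\mid Y]$ and $\pi$ tends to one.

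**Assumption 1** The extension is the natural forest extension, and the weights are bounded by a constant that depends on neither $n$ nor the data.

**Theorem 2** Under Assumption 1, and for either prior, the following hold.

(a) If $\beta>1/2$, the algorithm is accurate whenever $K/n\to\infty$.

(b) If $\beta=1/2$, it is accurate whenever $\log K/\log n\to\infty$. It is not accurate for $K=\lceil n^b\rceil$ with any fixed $b\ge1$.

(c) If $\beta<1/2$, it is accurate whenever $\log K/n^{1-2\beta}\to\infty$. It collapses whenever $\log K/n^{1-2\beta}\to0$ and $\liminf K/n>0$.

The coalescent always falls under (c), with $n^{1-2\beta}=n$. The positive statements are proved in Appendix 2. The negative ones are derived in Appendix 3 from a bound in terms of an observable quantity.

**Proposition 3** For each $\alpha>0$ there is a $c>0$, depending only on $Q$ and $\alpha$, with the following property. Suppose that Assumption 1 holds and $\liminf K/n>0$, and let
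$$\mathcal E=\{\hat p\ge\alpha p,\ \log K\le cX^2\}.$$
Then there are sets of trees $H=H(Y)$ such that
$$\mathbb P(\mathcal E,\ \hat\pi(H)<1)\to0\qquad\text{and}\qquad\mathbb E[1_{\mathcal E}\,\pi(H)]\to0.$$

Thus every particle ends in a set of vanishing posterior probability. The set $H$ consists of trees whose early merges exaggerate the composition of the leaves.

## Examples

### Proposals

Under the natural forest extension, $L(s')/L(s)\le1/p_*$ (see Appendix 3). The PriorPrior proposal is $q=\nu$, and its weight equals this ratio. PriorPost draws the height from the prior and the pair in proportion to the ratio, so its weight is an average of such ratios. Both therefore satisfy Assumption 1.

For PriorPrior, the order $n$ in Theorem 2(a) cannot be lowered by any choice of root laws.

**Proposition 4** For either prior, any root laws, and the PriorPrior proposal, $K/n\to0$ implies that $\hat Z/Z\to0$ in probability.

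Passing to subsequences, we conclude that for PriorPrior the statement $\hat Z/Z\to0$ in Theorem 2(c) needs no lower bound on $K$.

### Substitution Models

Independent sites with a common rate matrix have the same spectral gap as one site. The threshold and the exponent thus do not depend on $J$.

Let the speciation rate be $\lambda$ and the substitution rate per site be $\mu$. In the Jukes–Cantor model, $\beta=4\mu/(3\lambda)$. The inefficient phase is $\lambda>8\mu/3$, and in it $\log K$ must be of order $n^{1-8\mu/(3\lambda)}$.

In the symmetric two-state model, the inefficient phase is $\lambda>4\mu$. This is the ratio above which majority rule retains information about the root (Mossel and Steel 2014).

### Extensions

The intuition above suggests running the leaf frequencies backward to the level with $k$ lineages. Only the slowly decaying components need this treatment. Define
$$g_k=\sum_{a:\,\beta_a<1/2}\Big(\frac nk\Big)^{\beta_a}\hat p(\varphi_a)\,\varphi_a,\qquad
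\psi_k=\begin{cases}p\,\big(1+(1-\tfrac1k)g_k\big)&\text{if }g_k\ge-1,\\ p&\text{otherwise.}\end{cases}\tag{3}$$
These are positive probability vectors with $\psi_1=p$, so the target is unchanged. For the coalescent, $\psi_k=(1-1/k)\hat p+p/k$. For the Jukes–Cantor model on a Yule tree with $1/4<\beta<1/2$, Equation (3) uses only the nucleotide frequencies of each column.

**Theorem 5** Suppose that no $\beta_a$ equals $1/2$. For either prior, the algorithm with the root laws (3) and the PriorPrior proposal is accurate whenever $K/n\to\infty$.

By Proposition 4, the order $n$ is optimal for this proposal. Each step still needs one peeling recurrence per particle, together with $O(n)$ further operations on the stored root vectors.

Changing the intermediate targets to anticipate later steps is the idea behind twisted particle filters (Guarniero et al. 2017). The use of sample frequencies to approximate ancestral type distributions goes back to Stephens and Donnelly (2000). The contributions here are the form (3) and the guarantee for the whole run.

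## Discussion

At fixed sequence length, the choice of extension can separate a linear number of particles from an exponential one. No proposal with bounded weights removes the obstruction in Proposition 3, while a change of root law does. The proposition also shows that agreement between runs on a posterior probability can mislead: any fixed number of independent runs will, with high probability, all assign probability one to $H$. Pearson's statistic, by contrast, can be computed before any run.

Our results are asymptotic, and their constants depend on $Q$ and may grow quickly with the number of sites. They do not describe alignments whose length grows with $n$. We have not identified the constant multiplying $n^{1-2\beta}$, nor the law of a single output tree when $K=o(n)$. Nonclock trees, other resampling schemes, and hybrids with Markov chain moves are also outside our analysis.

## Appendix 1

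### Ancestral State Counts

In the appendices, $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $Q$ and, where it appears, $\alpha$. The Euclidean norm is $|\cdot|$, and inequalities between vectors are coordinatewise.

Read forward in time, both priors split a uniformly chosen lineage. We may therefore take $N_1,N_2,\dots$ to be one Markov chain, with $N_n=n\hat p$. To pass from $N_{k-1}$ to $N_k$, duplicate a random lineage and let all $k$ lineages evolve for an exponential time of rate $\lambda_k$.

We write $\mathrm{Mult}_{k,\psi}$ for the multinomial law. For the coalescent we use the following known fact. There is a random probability vector $\Psi$, with a density on the simplex, such that
$$\mathbb P(N_k=\tau)=\mathbb E\,\mathrm{Mult}_{k,\Psi}(\tau)\quad\text{for all }k.\tag{4}$$
Here $\Psi$ has the stationary law of the Wright–Fisher diffusion (Shiga 1981, Theorems 3.1 and 3.2; see Favero and Hult 2022, Equation 2.4 and Remark 2.1).

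The three regimes in the next lemma are classical (Kesten and Stigum 1966; Athreya 1969; Janson 2004). We prove the forms that we need.

**Lemma 6**

(i) $N_k/k$ converges almost surely to a positive vector, which is $p$ for the Yule prior.

(ii) There is an almost surely finite $W$, depending on neither $k$ nor $n$, with $\|g_k\|_\infty\le Wk^{-\beta}$ and $\|g_{k+1}-g_k\|_\infty\le W/k$.

(iii) If no $\beta_a$ equals $1/2$, then for $1\le l\le n$,
$$\mathbb E\max_{l/2<k\le l}k^{-2}\,|N_k-kp(1+g_k)|^4\le C.$$

(iv) The maximum over $k\le n$ of $|N_k-kp|^2/k$ is $O_P(n^{1-2\beta})$ if $\beta<1/2$, and $O_P(\log n)$ if $\beta=1/2$.

(v) If $\beta<1/2$, then $\liminf X^2/n^{1-2\beta}>0$ almost surely. If $\beta=1/2$, then $\liminf\mathbb P(X^2\ge A\log n)>0$ for every $A$.

*Proof.* Put $S_k^a=\sum_xN_k(x)\varphi_a(x)$. Then $N_k=p\,(k+\sum_aS^a_k\varphi_a)$ and $X^2=\sum_a(S_n^a)^2/n$. Fix $a$ and drop the superscript. We have
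$$\mathbb E[S_k\mid N_{k-1}]=\frac k{k-1}\,\frac{\lambda_k}{\lambda_k+\theta_a}\,S_{k-1}.$$
Let $b_k$ be the product of these factors up to index $k$. Then $M_k=S_k/b_k$ is a martingale, and $b_k=b\,k^{1-\beta_a}(1+O(1/k))$ for some $b>0$.

Since $\lambda_k\ge k/2$, the number of substitutions between successive splits is dominated by a fixed geometric variable. Thus $S_k-S_{k-1}$ has bounded conditional fourth moments. The inequalities of Burkholder and Minkowski give
$$\Big(\mathbb E\max_{l\le k\le l'}|M_k-M_l|^4\Big)^{1/2}\le C\sum_{l<i\le l'}i^{2\beta_a-2}.\tag{5}$$
There are three cases.

- If $\beta_a>1/2$, then $\max_{l/2<k\le l}|S_k|$ has $L^4$ norm at most $C\sqrt l$.
- If $\beta_a=1/2$, then $\max_{k\le l}|M_k|$ has $L^4$ norm at most $C\sqrt{\log(2l)}$.
- If $\beta_a<1/2$, then $M_k$ converges almost surely and $\sup_k|M_k|\in L^4$. The coefficient of $\varphi_a$ in $kg_k$ is $(k/n)^{1-\beta_a}S_n=b_kM_n+O(|M_n|)$. By (5), its largest distance from $S_k=b_kM_k$ over $l/2<k\le l$ has $L^4$ norm at most $C\sqrt l$.

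These bounds give (iii), and they give (iv) on summing over dyadic blocks. They give (ii) with $W=C\sum_{\beta_a<1/2}\sup_k|M^a_k|$. In the first two cases $\sum_k\mathbb E(S_k/k)^4<\infty$. So $S_k/k$ converges almost surely in all cases, and its limit is zero when $\beta_a>0$. This proves (i) for the Yule prior. For the coalescent, the limit of $N_k/k$ has the law of $\Psi$. It is thus positive and different from $p$, which proves (i) and (v).

It remains to prove (v) for the Yule prior. Take $a=1$, and first let $\beta<1/2$. In continuous time, let $S(t)$ be the sum of $\varphi_1$ over the living lineages. The martingale $e^{-(1-\beta)t}S(t)$ has expected quadratic variation at most $C\int_0^\infty e^{-2(1-\beta)t}e^t\,dt<\infty$. It therefore has a limit $\xi$, with mean $\varphi_1(x)$ when the initial state is $x$. The number of lineages divided by $e^t$ has a finite positive limit, so it suffices to show that $z(x)=\mathbb P_x(\xi=0)$ vanishes.

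Decomposing at the first split or substitution writes $\xi$ as $e^{-(1-\beta)t_1}\xi'$, where $t_1$ is exponential and independent of $\xi'$. Hence $\xi$ has no nonzero atom, and two independent copies sum to zero with probability $z(x)^2$. The same decomposition now gives $Qz=z-z^2$. Summing against $p$ shows that $z$ takes values in $\{0,1\}$. So $Qz=0$ and $z$ is constant. Since $\varphi_1\ne0$, the constant is zero.

Now let $\beta=1/2$. The increment $S_k-S_{k-1}$ is the value of $\varphi_1$ on the duplicated lineage, plus the changes due to substitutions before the next split. The rates of these events, divided by $k$, are continuous functions of the state frequencies, which tend to $p$. The conditional law of the increment thus converges to a fixed law. This law is nondegenerate, because $\varphi_1$ is not constant and with positive probability no substitution occurs. By the fourth moment bound, the conditional variances converge to a positive constant and Lyapunov's condition holds. The martingale central limit theorem gives $M_n/\sqrt{\log n}$ a nondegenerate normal limit. Finally, $X^2\ge cM_n^2$. □

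We next show that the law of $N_k$ is dominated by a function that varies slowly on the scale $\sqrt k$. By Stirling's formula, $\mathrm{Mult}_{k,\psi}(\tau)$ is within constant factors of
$$k^{1/2}\prod_x\max\{\tau(x),1\}^{-1/2}\,\exp\{-k\,\mathrm{KL}(\tau/k\,\|\,\psi)\}.\tag{6}$$
For $\psi\ge\alpha p$, it follows that
$$c\,e^{-C|\tau-k\psi|^2/k}\le k^{(d-1)/2}\,\mathrm{Mult}_{k,\psi}(\tau)\le C\,e^{-c|\tau-k\psi|^2/k}.\tag{7}$$
The lower bound uses $\mathrm{KL}\le\chi^2$, and the upper bound uses Pinsker's inequality. If some $\tau(x)<k\psi(x)/2$, then $|\tau-k\psi|\ge ck$, and half of the exponent absorbs the polynomial factor. We also use $e^{-cu^2}\le Ce^{-u}$ freely.

**Lemma 7** There are functions $\Phi_k:\mathbb R^\Omega\to(0,\infty)$ such that:

(i) $\mathbb P(N_k=\tau)\le C\Phi_k(\tau)$ whenever $\tau\ge\alpha kp-1/\alpha$;

(ii) $\Phi_k(u)\le e^{|u-u'|/\sqrt k}\,\Phi_k(u')$ for all $u,u'$;

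(iii) the sum of $\Phi_k$ over count vectors of total $k+1$ is at most $C$.

*Proof.* We take $\Phi_k(u)=k^{-(d-1)/2}\,\mathbb E\,e^{-|u-U|/\sqrt k}$ for a suitable random nonnegative vector $U$ of total $k$. Properties (ii) and (iii) hold for any such $U$. Moreover, $\Phi_k(\tau)\ge k^{-(d-1)/2}e^{-2\sqrt k}$ for count vectors of total $k$. In proving (i), we may therefore ignore bounded $k$ and additive terms of size $Ce^{-ck}$.

For the coalescent, take $U=k\Psi$. For large $k$ we have $\tau\ge\alpha kp/2$, and (i) follows from (4), (6), and Pinsker's inequality.

For the Yule prior, consider the tree on $k$ leaves. Its $\lfloor k/4\rfloor$th merge lies above height $1/8$, except with probability $Ce^{-ck}$. At least $k/2$ pendant edges are then longer than $1/8$. There is a $c_0>0$ with $P_t(x,\cdot)\ge c_0p$ for all $t\ge1/8$. Hence each such leaf can be generated, independently with probability $c_0$, as a fresh draw from $p$.

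Let $j$ be the number of fresh draws and $N'$ the counts of the other leaves. Given $(j,N')$, the vector $N_k-N'$ has law $\mathrm{Mult}_{j,p}$. Also $j\ge c_0k/4$, except with probability $Ce^{-ck}$. Take $U=N'+jp$ and apply (7). □

## Appendix 2

### Proof of the Upper Bounds

Fix $\alpha\in(0,1)$ and numbers $x_1,\dots,x_n\ge0$. Let $G$ be the event that the following hold at every index for which they are defined:
$$\psi_k\ge\alpha p,\qquad|\psi_{k+1}-\psi_k|\le\frac1{\alpha k},\tag{8}$$
$$N_k\ge\alpha kp-\frac1\alpha,\qquad|N_k-k\psi_k|^2\le kx_k,\tag{9}$$
$$w(T_r)\le1/\alpha.\tag{10}$$

**Lemma 8** For any root laws and any proposal,
$$\mathbb E\,\mathrm{Err}(Y)\le18\,\mathbb P(G^c)+C\Big(\frac1K\sum_{k=1}^ne^{Cx_k}\Big)^{1/2}.$$

*Proof.* Let $\mathcal Y$ be the set of data satisfying (8). For $y\in\mathcal Y$ and $s$ of rank $r\ge1$, put
$$\ell(s)=\mathbb P(y\mid T_r=s)/L(s)=\Gamma^{R-r}1(s).$$

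*Step 1: bounding $\ell$ along the true tree.* Suppose that the counts $\tau$ of $z\in\Omega^k$ satisfy (9). By exchangeability, (7), and Lemma 7(i, ii),
$$\frac{\mathbb P(\zeta_k=z)}{\psi_k^{\otimes k}(z)}=\frac{\mathbb P(N_k=\tau)}{\mathrm{Mult}_{k,\psi_k}(\tau)}\le\frac{\Lambda_k}2,\qquad\text{where }\Lambda_k=Ce^{Cx_k}k^{(d-1)/2}\Phi_k(k\psi_k).$$
Multiply by $\psi_k^{\otimes k}(z)\mathbb P(y\mid s,z)$ and sum over such $z$. Since $\zeta_k$ is independent of $T_r$, we obtain $\mathbb P(Y=y,\,G\mid T_r=s)\le\Lambda_kL(s)/2$. Hence $\ell(s)\le\Lambda_k$ whenever $\mathbb P(G\mid T_r=s,Y=y)\ge1/2$.

Let $\mathcal A(y)$ be the set of trees whose predecessors, at every rank $1\le r\le R$, satisfy $\ell\le\Lambda_k$ and $w\le1/\alpha$. Put $\mathcal A(y)=\emptyset$ for $y\notin\mathcal Y$. The sequence $\mathbb P(G^c\mid T_r,Y)$ is a martingale in $r$, so it ever exceeds $1/2$ with probability at most $2\mathbb P(G^c)$. Therefore
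$$\mathbb E\,\pi(\mathcal A^c)=\mathbb P(T\notin\mathcal A(Y))\le3\,\mathbb P(G^c).\tag{11}$$

*Step 2: the normalizing constants.* By exchangeability,
$$Z_{r-1}=\sum_\tau\mathrm{Mult}_{k+1,\psi_{k+1}}(\tau)\,\mathbb P(Y=y\mid N_{k+1}=\tau).$$
For $y\in\mathcal Y$ we have $|(k+1)\psi_{k+1}-k\psi_k|\le C$. So (7) and Lemma 7(ii) give
$$\Lambda_k\,\mathrm{Mult}_{k+1,\psi_{k+1}}(\tau)\le Ce^{Cx_k}\Phi_k(k\psi_k)\,e^{-|\tau-k\psi_k|/\sqrt k}\le Ce^{Cx_k}\Phi_k(\tau).$$
The right side no longer depends on the data. Summing over $y$ and then over $\tau$, and using Lemma 7(iii), we find
$$\mathbb E\big[1_{\mathcal Y}\,\Lambda_kZ_{r-1}/Z\big]=\sum_{y\in\mathcal Y}\Lambda_kZ_{r-1}\le Ce^{Cx_k}.\tag{12}$$

*Step 3: the particles.* Fix $y\in\mathcal Y$ and $0\le f\le1$, and let $f_r=\Gamma^{R-r}(f1_{\mathcal A})$. The definition of $\mathcal A$ gives $wf_r\le\Lambda_k/\alpha$. By (2), $M_r=\hat Z_r\hat\pi_r(f_r)/Z$ is a nonnegative martingale with $M_0=\pi(f1_{\mathcal A})\le1$.

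The $K$ new particles at step $r$ are conditionally independent and identically distributed. The conditional variance of $M_r$ is thus at most $M_{r-1}\Lambda_k\hat Z_{r-1}/(\alpha KZ)$. The predictable variation satisfies
$$\langle M\rangle_R\le\Xi\max_rM_r,\qquad \Xi=\frac1{\alpha K}\sum_{r=1}^R\frac{\Lambda_k\hat Z_{r-1}}Z.$$
Let $D=\mathbb E[\max_r|M_r-M_0|\mid y]$, which is finite, and let $u=\mathbb E[\Xi\mid y]$. Lenglart's (1977) domination inequality gives $D\le3\,\mathbb E[\langle M\rangle_R^{1/2}\mid y]$. By the Cauchy–Schwarz inequality, $D^2\le9(1+D)u$, and so $D\le3\sqrt u+9u$.

Removing the truncation with (2) gives
$$\mathbb E\big[\,|\hat Z\hat\pi(f)/Z-\pi(f)|\;\big|\;y\big]\le3\sqrt u+9u+2\pi(\mathcal A^c).$$
Apply this both to $f$ and to the constant $1$, and note that $|\hat\pi(f)-\hat Z\hat\pi(f)/Z|\le|\hat Z/Z-1|$. Since $\mathrm{Err}\le3$ always, we get $\mathrm{Err}(y)\le36\sqrt u+6\pi(\mathcal A^c)$. This also holds for $y\notin\mathcal Y$ with $u=0$. The lemma follows from (2), (11), (12), and Jensen's inequality. □

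*Proof of accuracy in Theorem 2(b, c).* Here $\psi_k=p$. By Lemma 6(i) and Assumption 1, a small $\alpha$ makes every condition of $G$, apart from the one involving $x_k$, hold with probability close to one. By Lemma 6(iv), that condition also holds with probability close to one if we take $x_k=A\log n$ in case (b), or $x_k=An^{1-2\beta}$ in case (c), with $A$ large. Apply Lemma 8. □

*Proof of Theorem 2(a) and Theorem 5.* When $\beta>1/2$ we have $g_k=0$, so both statements concern the root laws (3).

Work on the event that $W\le A_0$ and $\hat p\ge p/A_0$. Its probability is close to one when $A_0$ and $n$ are large. For the Yule prior, $\|g_k\|_\infty\le1/2$ for all but boundedly many $k$, and $\psi_k\ge p/k$ for every $k$. For the coalescent, $\psi_k=(1-1/k)\hat p+p/k$. In both cases Lemma 6(ii) shows that (8) holds for some $\alpha$ depending on $A_0$, and that $|k\psi_k-kp(1+g_k)|$ is bounded by a constant depending on $A_0$.

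In Theorem 2(a), condition (10) follows from Assumption 1. For Theorem 5, let $\delta$ be the height increment from $T_{r-1}$ to $T_r$. Both $L(T_r)$ and $L(T_{r-1})$ are averages of $\mathbb P(y\mid T_{r-1},z)$ over $z\in\Omega^{k+1}$. In the first, the $k-1$ unmerged lineages have law $(\psi_kP_\delta)^{\otimes(k-1)}$, independently of the merged pair. In the second, $z$ has law $\psi_{k+1}^{\otimes(k+1)}$. Since $\psi_kP_\delta-\psi_k=(\psi_k-p)(P_\delta-I)$, condition (8) gives
$$w(T_r)\le C\max_x\Big(\frac{\psi_kP_\delta(x)}{\psi_{k+1}(x)}\Big)^{k-1}\le C\exp\{Ck\delta\,|\psi_k-p|\}.$$
The variables $E_k=\lambda_{k+1}\delta$ are standard exponentials. The quantity $k\delta|\psi_k-p|$ is at most $A_0k^{-\beta}E_k$ for the Yule prior, where $\beta>0$, and at most $CE_k/k$ for the coalescent. By the Borel–Cantelli lemma, both bounds have almost surely finite suprema over $k$.

After decreasing $\alpha$, conditions (8), (10), and the first part of (9) therefore hold with probability close to one. This fixes the constant $C$ of Lemma 8; call it $C_1$. Take
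$$x_k=A+\frac{\log(n/k)}{2C_1}.$$
Apply Lemma 6(iii) and Markov's inequality to each block $2^{-j-1}n<k\le2^{-j}n$. For large $A$, the probability that the second part of (9) fails on our event is at most $C\sum_{j\ge0}(A+cj)^{-2}$, which tends to zero as $A\to\infty$. Finally,
$$\sum_ke^{C_1x_k}=e^{C_1A}\sum_k(n/k)^{1/2}\le2e^{C_1A}n,$$
and Lemma 8 completes the proof. □

## Appendix 3

### Proof of the Lower Bounds

*Proof of Proposition 3.* Fix $y\in\mathcal E$. In this proof $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p)$, and products of functions are pointwise. Put
$$g=\hat p/p-1,\qquad\eta=\|g\|,\qquad\chi=g/\eta,\qquad\kappa=\frac{\mathrm{Var}_{\hat p}(\chi)}{1+\eta^2}.$$
Then $X^2=n\eta^2$, $\hat p(\chi)=\eta$, and $1+\eta^2\le1/p_*$. Since $\hat p\ge\alpha p$, we have $\mathrm{Var}_{\hat p}(\chi)\ge\alpha$. Thus $\kappa_0\le\kappa\le1/p_*$, where $\kappa_0=\alpha p_*$.

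Let $s$ be a forest of height $h$. For a tree $t$ in $s$, let $u_t(x)$ be the probability of its leaf data given state $x$ at height $h$, divided by its likelihood. Then $p(u_t)=1$, so $0\le u_t\le1/p_*$. For a singleton $i$ we have $u_i=P_hu_i^0$, where $u_i^0=1_{y_i}/p(y_i)$. Put $v_t=u_t-1$ and define
$$V(s)=\sum_{t\in s}v_t,\qquad F(s)=\sum_{i\text{ not a singleton of }s}\chi(y_i).$$
At rank zero, $V=ng$ and $F=0$.

We will choose constants $A\ge1$ and $\varepsilon\le1/(4A)$ below; the constants in $O(\cdot)$ depend on neither. Let $m=\lfloor\varepsilon n\rfloor$. Call a forest of rank $r\le m$ *regular* if
$$h\le A\varepsilon,\qquad\|V-ng\|\le A\varepsilon n\eta,\qquad|F-2r(1+\kappa)\eta|\le\kappa_0\varepsilon n\eta.\tag{13}$$
On $\mathcal E$, $X^2$ tends to infinity uniformly, so we may assume that $1/n\le\varepsilon\eta^2$.

*Step 1: one merge from a regular forest.* Let $\delta$ be the height increment and $t,t'$ the merged pair. A tilde denotes the application of $P_\delta$. Under $\nu$, the variable $n\delta$ is exponential with mean at most $4$. The likelihood ratio is
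$$\omega=L(s')/L(s)=\langle\tilde u_t,\tilde u_{t'}\rangle=1+\langle\tilde v_t,\tilde v_{t'}\rangle\le1/p_*,$$
and the new tree has vector $\tilde u_t\tilde u_{t'}/\omega$. By (13),
$$\tilde V/k=g+O((A\varepsilon+\delta)\eta).$$
The average of a bounded expression over distinct $t,t'$ differs by $O(1/n)$ from its average over independent $t,t'$. It follows that $\bar\omega(s):=\Gamma1(s)$ satisfies
$$\bar\omega(s)=1+\mathbb E\|\tilde V/k\|^2+O(1/n)=1+\eta^2+O(A\varepsilon\eta^2),\tag{14}$$
and that $\bar\omega(s)\ge1/2$ for large $n$.

Next, the increment of $V$ satisfies
$$\omega\,\Delta V=\omega(\tilde V-V)+\tilde v_t\tilde v_{t'}-\langle\tilde v_t,\tilde v_{t'}\rangle(1+\tilde v_t+\tilde v_{t'}).$$
The first term is $O(n\delta\eta)$. Each remaining term is linear in $\tilde v_t$ or in $\tilde v_{t'}$, with bounded coefficients depending on the other tree. Averaging over the tree in which it is linear gives
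$$\mathbb E_\nu[\omega\,\Delta V]=O(\eta).\tag{15}$$

Finally, let $\chi_t=\chi(y_i)$ if $t$ is the singleton $i$, and $\chi_t=0$ otherwise. Then $\Delta F=\chi_t+\chi_{t'}$, and
$$\mathbb E_\nu[\omega\,\Delta F]=\frac2k\sum_t\chi_t+2\,\mathbb E\Big\langle\frac1k\sum_t\chi_t\tilde v_t,\ \frac{\tilde V}k\Big\rangle+O(1/n).$$
By (13), $\sum_t\chi_t=n\eta-F=n\eta(1+O(\varepsilon))$. All but at most $2\varepsilon n$ leaves are singletons, so
$$\frac1k\sum_t\chi_t\tilde v_t=P_{h+\delta}\Big[\frac1n\sum_{i=1}^n\chi(y_i)(u_i^0-1)\Big]+O(\varepsilon)=(1+g)\chi-\eta+O(A\varepsilon+\delta).$$
The inner product of $(1+g)\chi-\eta$ with $g$ is $\eta\,\hat p(\chi^2)$. Since $1+\hat p(\chi^2)=(1+\eta^2)(1+\kappa)$, we obtain
$$\mathbb E_\nu[\omega\,\Delta F]=2\eta(1+\eta^2)(1+\kappa)+O(A\varepsilon\eta).\tag{16}$$

*Step 2: the locally normalized chain.* Consider the Markov chain with kernel $\Gamma(s,\cdot)/\bar\omega(s)$, stopped at rank $m$ or at its first irregular forest. Its transition density with respect to $\nu$ is at most $2/p_*$. The increments of $nh$, $V$, and $F$ are $O(1+n\delta)$, so they have a uniformly bounded conditional exponential moment.

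By (14)–(16), the accumulated drifts of
$$nh,\qquad V-ng,\qquad F-2r(1+\kappa)\eta$$
are at most $C\varepsilon n$, $C\varepsilon n\eta$, and $CA\varepsilon^2n\eta$ in size. Fix $A\ge2C$, and take $\varepsilon$ small enough that $CA\varepsilon\le\kappa_0/2$. Each drift then uses at most half of its allowance in (13). Since $\eta$ is bounded, a violation of (13) requires some coordinate of a martingale part to reach $c\varepsilon n\eta$ in absolute value.

For martingales with such increments, Bernstein's maximal inequality bounds the probability of a deviation $x$ within $m$ steps by $2\exp\{-c\min(x^2/m,x)\}$. Therefore
$$\mathbb P(\text{the chain becomes irregular})\le Ce^{-c_1\varepsilon X^2},\tag{17}$$
where $c_1>0$ does not depend on $\varepsilon$.

*Step 3: the particles.* By (14), $\bar\omega$ lies between $\omega_-$ and $\omega_+$ on regular forests, where $\omega_\pm=(1+\eta^2)e^{\pm CA\varepsilon\eta^2}$. Let $\sigma$ be the first rank at which some resampled particle is irregular.

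For $r\le\min(\sigma,m)$, write the average weight at step $r$ as $\mu_r(1+\xi_r)$. Here $\mu_r\ge\max(\omega_-,1/2)$ is its conditional mean given the resampled parents. Set $\xi_r=0$ for later $r$. The $\xi_r$ are martingale differences. Because the weights are bounded, $\mathbb E\xi_r^2=O(1/K)$, and Hoeffding's inequality shows that $\mathbb P(\xi_r<-1/2)$ is exponentially small in $K$.

Since $n/K$ is bounded, both $\sum_r\xi_r^2$ and the largest absolute partial sum of the $\xi_r$ are $O_P(1)$. We have $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$. So with probability $1-o(1)$, uniformly in $y\in\mathcal E$,
$$\hat Z_r\ge Z_0\,\omega_-^r/n\qquad\text{for all }r\le\min(\sigma,m).\tag{18}$$
The bound on the weights affects only this $o(1)$.

Let $D_r$ be the set of irregular forests of rank $r$ whose earlier predecessors are all regular. On $\{\sigma=r\}$, the fraction of resampled particles in $D_r$ is at least $1/K$. By (2), this fraction times $\hat Z_r$ has mean $\gamma_r(D_r)$. Also, $\gamma_r(D_r)$ is at most $Z_0\omega_+^r$ times the probability that the chain of Step 2 first becomes irregular at rank $r$. Markov's inequality, (17), and (18) give
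$$\mathbb P(\sigma\le m\mid y)\le o(1)+CKn\exp\{CA\varepsilon^2X^2-c_1\varepsilon X^2\}.$$
Now fix $\varepsilon$ so that also $CA\varepsilon\le c_1/2$, and let the constant of the proposition be $c_1\varepsilon/8$. On $\mathcal E$, the last term is at most $Cn/K^3$, which tends to zero.

Let $H$ be the set of trees whose predecessor of rank $m$ has
$$F\ge2m\eta+\kappa_0\varepsilon n\eta/2.$$
For large $n$, every regular forest of rank $m$ satisfies this inequality. Each final particle descends from a resampled particle of rank $m$. Hence $\hat\pi(H)=1$ with probability $1-o(1)$, uniformly on $\mathcal E$.

*Step 4: the posterior.* We return to the joint law of $(T,Y)$. Let $m'\le2m$ be the number of leaves that are not singletons in $T_m$. Put
$$c_i=1[i\text{ is not a singleton}]-m'/n,\qquad\Theta=\sum_ic_iu_i^0.$$
Then $\sum_ic_i=0$, $|c_i|\le1$, and $\langle\Theta,\chi\rangle=F(T_m)-m'\eta$. So $T\in H$ implies that $\|\Theta\|\ge\kappa_0\varepsilon n\eta/2$.

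The vector $\zeta_{n-m}$ is exchangeable and independent of $T_m$, and all leaves lie at the same distance below it. Thus $\mathbb E[\langle u_i^0,u_j^0\rangle\mid T_m]$ takes a single value over all pairs $i,j$ in different trees. Because $\sum_ic_i=0$, we may subtract that value from every term in the expansion of $\|\Theta\|^2$. This leaves
$$\mathbb E[\|\Theta\|^2\mid T_m]\le p_*^{-1}\sum_{t\in T_m}|t|^2,$$
where $|t|$ is the number of leaves of $t$.

Two given leaves lie in the same tree with probability at most $\sum_{j>n-m}\binom j2^{-1}\le4/n$. Hence $\mathbb E\|\Theta\|^2\le5n/p_*$. On $\mathcal E$ we have $n^2\eta^2=nX^2\ge8n\log K/(c_1\varepsilon)$. Markov's inequality gives $\mathbb E[1_{\mathcal E}\pi(H)]=\mathbb P(\mathcal E,\,T\in H)\to0$. □

*Proof of the negative statements in Theorem 2.* When $\hat\pi(H)=1$, we have $\hat Z=\hat Z\hat\pi(H)$. By (2), the right side has conditional mean $Z\pi(H)$. Proposition 3 therefore shows that, on $\mathcal E$, $\hat Z/Z$ tends to zero and the total variation distance tends to one, both in probability.

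In case (c), Lemma 6(i, v) shows that $\liminf\mathbb P(\mathcal E)$ tends to one as $\alpha\to0$, so the algorithm collapses. In case (b), take $\alpha=1/2$. The same lemma gives $\liminf\mathbb P(\mathcal E)>0$, so the algorithm is not accurate. □

*Proof of Proposition 4.* Let $\mathbb P^*$ be the joint law of the data and the run, reweighted by $\hat Z/Z$. We use its description by Andrieu et al. (2010). Draw $(T,Y)$ from the model, place $T_r$ at a uniformly chosen index at each rank, and generate the other $K-1$ particles by the usual resampling and proposal steps.

Let $m=\lfloor\sqrt{Kn}\rfloor$, so that $K\ll m\ll n$. Let $I(s)$ indicate that the last merge of $s$ joins two singletons with different states. By Lemma 6(i), it suffices to work on $\{\hat p\ge\alpha p\}$ for each fixed $\alpha>0$. On this event, for large $n$, we have $\nu I\ge c_0>0$ on all forests of rank below $m$.

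Writing $s_r^1,\dots,s_r^K$ for the particles proposed at step $r$, put
$$U=\sum_{r=1}^m\Big(\sum_{i=1}^KI(s_r^i)-K\hat\pi_{r-1}(\nu I)\Big).$$
Under $\mathbb P$, this is a sum of martingale differences with variance at most $Km=o(m^2)$. Under $\mathbb P^*$, it is such a sum plus
$$\sum_{r=1}^m\big(I(T_r)-\hat\pi_{r-1}(\nu I)\big).$$
If $I(T_r)=1$, a substitution has occurred on one of two edges of length $h(T_r)$. Hence $\mathbb E\sum_{r\le m}I(T_r)\le Cm\,\mathbb E\,h(T_m)\le Cm^2/n=o(m)$.

Within $\{\hat p\ge\alpha p\}$, the event $\{U>-c_0m/2\}$ therefore fails with vanishing $\mathbb P$-probability and holds with vanishing $\mathbb P^*$-probability. The latter probability is the $\mathbb P$-expectation of $\hat Z/Z$ on that event. So $\hat Z/Z\to0$ in probability. □
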